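# How Much Is History Worth? Near-Tight Memory Bounds for Quantiles over Historical and Streaming Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh, Srivastava and Tirthapura answer quantile queries on the union of $n$ archived elements and a live stream of $m$ elements. For rank error $\Delta$, their stream summary takes about $m/\Delta$ words. We determine how far this can be reduced when the stream resembles the archive. In our model all data is drawn independently from an unknown distribution. An adversary who cannot see the algorithm's coins then overwrites $d$ stream elements and chooses the arrival order.

For $n\ge m$, the memory required is $d/\Delta+m/\Delta^2$. If the query rank is central and known in advance, it is $d/\Delta+m^{3/2}/(n\Delta^2)$. We also give the bounds for all $n<m$. Above a constant, each bound is tight up to factors polylogarithmic in the universe size $U$, provided $U\ge(n+m)^4$. Comparison-based summaries that consult few archived elements during the stream behave differently. For $n\ge m$ and a rank not known in advance, size $O(1+m/\Delta^2)$ suffices when $d\le\Delta/10$, but size $\Omega(m/\Delta)$ is necessary when $d\ge4\Delta$.

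## 1 Introduction

Let $\mathcal H$ be a multiset of $n\ge1$ historical elements and $\mathcal R$ a stream of $m\ge1$ elements. Let $\mathcal T$ be their union and $N=n+m$. Write $H(x)$ and $R(x)$ for the numbers of historical and stream elements that are at most $x$, and put $\mathrm{rank}(x)=H(x)+R(x)$.

**DEFINITION 1.** *For integers $1\le r\le N$ and $\Delta\ge1$, a value $x$ is $\Delta$-accurate for $r$ if $\mathrm{rank}(x)\ge r-\Delta$ and at most $r+\Delta$ elements of $\mathcal T$ are smaller than $x$.*

When the elements are distinct, this implies $|\mathrm{rank}(x)-r|\le2\Delta$.

Singh, Srivastava and Tirthapura [15] keep $\mathcal H$ in sorted partitions on disk and summarize $\mathcal R$ in about $1/\epsilon$ words. Since ranks in $\mathcal H$ can be computed exactly, their error is $\epsilon m$ rather than $\epsilon N$. They ask whether better data structures can improve their tradeoffs.

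On arbitrary inputs, the tradeoff between accuracy and memory can improve only by logarithmic factors (Lemma 4 with $d=m$). However, a warehouse holds earlier output of the source that is producing the stream. It can therefore help to describe the stream, and the method of [15] does not use it for this purpose. We determine how much this help is worth.

### 1.1 Problem

**DEFINITION 2.** *An input with drift $d$, where $0\le d\le m$, is generated as follows. First, $N$ elements are drawn independently from an unknown distribution $P$, and the first $n$ form $\mathcal H$. An adversary then overwrites at most $d$ of the other $m$ elements and arranges them in any order to form $\mathcal R$. The adversary knows $P$, the draws and the query rank, but not the algorithm's coins.*

The synthetic datasets of [15] have drift $0$, while drift $m$ allows an arbitrary stream. By coupling, a stream drawn from a distribution at total variation distance $\rho$ from $P$ has drift distributed as $\mathrm{Bin}(m,\rho)$.

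The algorithm knows $n,m,d,\Delta$ and can read $\mathcal H$. As in [15], its answer may be any value in the universe, and may depend on $\mathcal R$ only through a summary maintained in one pass. We measure the size of this summary. Except in Section 4, the universe is $\{1,\dots,U\}$, where $U\ge2$ is a power of two. A word has $O(\log(NU))$ bits.

The rank $r$ is fixed independently of the draws. For an *ad hoc* query, the algorithm learns $r$ after the stream. For a *standing* query, such as a monitored median, it learns $r$ before the stream. An algorithm is *correct* if its answer is $\Delta$-accurate with probability at least $2/3$, for every $P$ and every adversary.

Define
$$\nu=\max\{n,\,m/\Delta\},\qquad 
\Lambda=\begin{cases}N&\text{(ad hoc)},\\ \sqrt{mN/n}&\text{(standing)},\end{cases}$$
$$\mu_0=\frac{\Lambda m}{\nu\Delta^2},\qquad \mu=\frac d\Delta+\mu_0 .$$

| Size of history | Ad hoc query | Standing query |
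|---|---|---|
| $n\le m/\Delta$ | $m/\Delta$ | $m/(\sqrt n\,\Delta)$ |
| $m/\Delta\le n\le m$ | $m^2/(n\Delta^2)$ | $m^2/(n^{3/2}\Delta^2)$ |
| $n\ge m$ | $m/\Delta^2$ | $m^{3/2}/(n\Delta^2)$ |

**Table 1: The value of $\mu_0$, up to constant factors**

### 1.2 Contributions

- **Lower bound.** Every correct algorithm needs $\Omega(\mu)$ bits (Theorem 2). This assumes that $U\ge N^4$, that $\mu$ exceeds an absolute constant, and, for a standing query, that $N/4\le r\le3N/4$. It allows arbitrary encodings, randomization, and free reads of the history at all times.

- **Matching algorithm.** $O((1+\mu)\log^4U)$ words suffice (Theorem 1). Thus, for $n\ge m$ and about $1/\epsilon$ words, the error $\epsilon m$ of [15] improves to about $1+\epsilon d+\sqrt{\epsilon m}$ for ad hoc queries, and no further. For these queries, one archived batch of size $m$ is as useful as any larger number. For standing queries, $\mu_0$ keeps falling as batches accumulate.

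- **A threshold for comparison-based summaries.** Count both the stream elements that such a summary retains and the historical elements it consults during the stream. For ad hoc queries and $n\ge m$, size $O(1+m/\Delta^2)$ suffices if $d\le\Delta/10$, and size $\Omega(m/\Delta)$ is necessary if $d\ge4\Delta$ (Theorem 3). At $\Delta=\sqrt m$ and $d=4\Delta$, these summaries need size $\Omega(\sqrt m)$, whereas $O(\log^4U)$ words suffice for integer keys.

### 1.3 Related Work

The closest work is [15], which uses the Greenwald–Khanna summary [5] of $O(\epsilon^{-1}\log(\epsilon m))$ words. That size is optimal among deterministic comparison-based summaries [3]. Randomization [8] or integer keys [7] remove the logarithmic factor. None of these summaries uses an archive, and in their setting the restriction to comparisons costs only logarithmic factors.

Munro and Paterson [13], Guha and McGregor [6], and McGregor and Valiant [12] study a single known rank in a randomly ordered stream with no history. From [6] we borrow the idea that late arrivals act as an index into earlier data. Our lower bound must also handle a decoder that holds $n$ further samples from the same distribution. We use a prior with independent local perturbations, in the style of Assouad [1].

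Interpolation between stored elements is used in [12] and in the practical sketches of [10, 14]. Lemma 8 interpolates in the ranks of the archive.

Our main algorithm is assembled from known tools. CountSketch, including its use on the difference of two streams, is due to Charikar, Chen and Farach-Colton [2]. Dyadic sketches for quantiles appear in [4], and the dyadic CountSketch in [16]. What we add is the choice of the vector to be sketched and a proof that the resulting size is nearly optimal for all $n$, $m$, $d$ and $\Delta$.

## 2 Approach

The history predicts that $R(x)\approx(m/n)H(x)$. Trusting this prediction needs no summary, but incurs error of order $d+\sqrt{mN/n}$. Ignoring it costs $m/\Delta$ words. We instead summarize the error of the prediction.

**Intuition.** The prediction error has two parts. The edits have total weight $O(d)$, so they create at most $O(d/\Delta)$ jumps of height $\Delta$. The sampling noise resembles a random walk with variance $m/n$ per rank of $\mathcal T$, so it moves by $\Delta$ about once every $\Delta^2n/m$ ranks. An ad hoc query needs this walk over all $N$ ranks. A standing query needs it only over the $O(d+\sqrt{mN/n})$ ranks where the answer can fall.

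### 2.1 Processing Historical Data

Let $\mathcal H[1]\le\dots\le\mathcal H[n]$ be the sorted history, with $\mathcal H[0]=0$ and $\mathcal H[n+1]=U+1$. For an ad hoc query, put $i=0$ and $j=n+1$. For a standing query, put $W=4\Lambda+d$ and
$$i=\max\{0,\lfloor(r-W)n/N\rfloor\},\qquad j=\min\{n+1,\lceil(r+W)n/N\rceil\}.$$
Let $a=\mathcal H[i]$ and $b=\mathcal H[j]$. The *window* is the open interval $(a,b)$. Since $\Lambda n/N\ge\sqrt{mn/N}\ge1/\sqrt2$, in both cases
$$1\le j-i=O\big((\Lambda+d)n/N\big).\tag{1}$$

**LEMMA 1.** *With probability at least $0.99$, $\mathrm{rank}(a-1)<r\le\mathrm{rank}(b)$.*

PROOF. The first inequality is trivial if $i=0$, and the second is trivial if $j=n+1$. So consider a standing query. Apply the Dvoretzky–Kiefer–Wolfowitz inequality [11] to the history and to the unedited stream. Except with probability $4e^{-8}$, for all $x$,
$$|\mathrm{rank}(x)-(N/n)H(x)|\le2\sqrt m+2m/\sqrt n+d\le W.$$
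The claim follows from $H(a-1)<i$ when $i\ge1$, and from $H(b)\ge j$ when $j\le n$. □

There are $L=1+\log_2U$ levels of dyadic intervals. For each level we keep a CountSketch with $O(L)$ rows of $w$ counters. Each row has a pairwise independent hash of the level's intervals to counters, and an independent, pairwise independent assignment of signs. To insert an element, add the sign of its interval to that interval's counter, in every row of every level. We insert all historical elements that lie in the window.

For ad hoc queries with fixed $w$ and fixed hash functions, this sketch is the sum of the sketches of the earlier batches, so it requires no disk access. For a standing query, the window is read once before the stream starts.

### 2.2 Processing Streaming Data

We count $R(a)$ exactly. Stream elements in the window are inserted into a second sketch that uses the same hash functions.

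### 2.3 Answering a Quantile Query

Let $\alpha=m/n$ if $n\ge m/\Delta$, and let $\alpha=0$ otherwise. For a dyadic interval $A$, let $v(A)$ be the number of stream elements in $A\cap(a,b)$ minus $\alpha$ times the number of historical elements there. By linearity, the two sketches give a sketch of $v$.

Estimate $v(A)$ by the median, over the rows, of its signed counter. Write $[1,x]$ as a disjoint union of dyadic intervals, at most one per level, and let $\hat V(x)$ be the sum of their estimates. For $a\le x<b$ define
$$\mathrm{est}(x)=H(x)+R(a)+\alpha\big(H(x)-H(a)\big)+\hat V(x).$$
If all the estimates were exact, this would equal $\mathrm{rank}(x)$.

Set $\mathrm{est}(a-1)=-\infty$ and $\mathrm{est}(b)=+\infty$. Bisection finds an $x\in[a,b]$ with $\mathrm{est}(x-1)<r\le\mathrm{est}(x)$, even though est need not be monotone. We return $\min\{x,U\}$. As in [15], a query makes $O(\log U)$ rank computations on the history.

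### 2.4 Performance

Write $v=\xi+e$ as follows. If $\alpha=m/n$, let $\xi$ be the value of $v$ before the edits. If $\alpha=0$, let $\xi=0$. A superscript $\ell$ denotes restriction to level $\ell$.

**LEMMA 2.** *If $\alpha=m/n$, then $\mathbb E\|\xi^\ell\|_2^2=O((\Lambda+d)m/n)$ and $\|e^\ell\|_1\le2d$. If $\alpha=0$, then $\mathbb E\|e^\ell\|_1=O(\Lambda+d)$.*

PROOF. Generate the draws by applying the inverse distribution function of $P$ to independent uniform variables on $(0,1)$. Condition on the $i$th and $j$th smallest of the $n$ historical variables, taken to be $0$ and $1$ at indices $0$ and $n+1$. These determine the window. Let $\lambda$ be their distance. The $q=j-i-1$ historical variables between them are independent and uniform on an interval of length $\lambda$, and this interval contains the preimage of the window.

As $\lambda$ is a sum of $q+1$ uniform spacings,
$$\mathbb E\lambda=\frac{q+1}{n+1},\qquad \mathrm{Var}(n\lambda)\le q+1,\qquad \mathbb E(n\lambda-q)^2\le q+2.$$
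Put $p_A=P(A\cap(a,b))$, so that $\sum_Ap_A\le\lambda$ on each level. The unedited stream count and the historical count of $A\cap(a,b)$ are conditionally independent, with laws $\mathrm{Bin}(m,p_A)$ and $\mathrm{Bin}(q,p_A/\lambda)$.

Suppose $\alpha=m/n$. Adding variances and squared means, the conditional expectation of $\|\xi^\ell\|_2^2$ is at most
$$m\lambda+\alpha^2q+\alpha^2(n\lambda-q)^2\sum_A(p_A/\lambda)^2 .$$
The last sum is at most $1$. Hence $\mathbb E\|\xi^\ell\|_2^2\le2(q+1)mN/n^2$, and (1) gives the first bound. Each edit changes at most two coordinates per level, each by one, which gives the second.

If $\alpha=0$, then $\mathbb E\|e^\ell\|_1\le d+m\,\mathbb E\lambda=O(\Lambda+d)$, again by (1). □

**LEMMA 3.** *For a suitable $w=O(L^2(1+\mu))$, with probability at least $0.92$ we have $|\mathrm{est}(x)-\mathrm{rank}(x)|\le\Delta$ for all $a\le x<b$.*

PROOF. Fix the input, which is independent of the hash functions. In one row, the error that $\xi$ contributes to the estimate of $v(A)$ has mean zero and variance at most $\|\xi^\ell\|_2^2/w$. The error that $e$ contributes has expected absolute value at most $\|e^\ell\|_1/w$. By the inequalities of Chebyshev and Markov, the row's error exceeds
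$$\eta_\ell=3\|\xi^\ell\|_2/\sqrt w+8\|e^\ell\|_1/w$$
with probability less than $1/4$. With $O(L)$ rows, the medians for all of the at most $2U$ dyadic intervals obey their bounds with probability at least $0.96$. Every $\mathrm{est}(x)$ then has error at most $\sum_\ell\eta_\ell$.

If $\alpha=m/n$, then $m/n\le\Delta$, so $(\Lambda+d)m/n\le\mu\Delta^2$. If $\alpha=0$, then $\Lambda+d=\mu\Delta$. In both cases Lemma 2 gives
$$\mathbb E\sum_\ell\eta_\ell=O\big(L\Delta(\sqrt{\mu/w}+\mu/w)\big).$$
A large enough constant in $w$ makes this at most $\Delta/25$. Markov's inequality completes the proof. □

**THEOREM 1.** *For either type of query and any input with drift $d$, a summary of $O((1+\mu)\log^4U)$ words yields a $\Delta$-accurate answer with probability at least $0.9$.*

PROOF. The sketches take $O(L^2w)$ words. On the events of Lemmas 1 and 3, the value $x$ found by bisection has $\mathrm{rank}(x-1)\le r+\Delta$ and $\mathrm{rank}(x)\ge r-\Delta$. We have $x\ge1$, since $\mathrm{est}(0)=0$ when $a=0$. Replacing $U+1$ by $U$ preserves accuracy. □

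The ad hoc sketch keeps a worst-case guarantee when the model fails. For arbitrary $\mathcal H$ and $\mathcal R$, take $\xi=0$ and $\|e^\ell\|_1\le2m$ in the proof of Lemma 3. The error is then $O(Lm/w)$ with probability at least $0.96$.

## 3 Lower Bounds

An algorithm now keeps $S$ bits between arrivals, counting anything it writes to disk during the stream. It has unlimited time, free random bits, and free access to $\mathcal H$ and to its position in the stream. We assume $U\ge N^4$ and $N/4\le r\le3N/4$. Both bounds below concern only large $N$.

We describe the inputs by real numbers in $[0,1]$, and give the algorithm $\lceil Ux\rceil$ in place of $x$. An answer $y$ is read as $y/U$, which has the same rank. In our constructions, rounding creates a tie with probability $O(1/N)$. So with probability at least $0.6$, the answer $x$ of a correct algorithm satisfies $|\mathrm{rank}(x)-r|\le2\Delta$. We call this event *success*.

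### 3.1 The Cost of Drift

This term follows from the usual reduction from INDEX. In that problem Alice has $k$ bits and sends one message to Bob, who must report the bit at a position known only to him. Success probability $0.6$ requires $\Omega(k)$ bits, even with public coins [9].

**LEMMA 4.** *If $d/\Delta$ exceeds an absolute constant, then $S=\Omega(d/\Delta)$.*

PROOF. Let $g=4\Delta+2$, and let $k$ be the largest integer with $2kg\le\min\{d,N/2\}$. Then $k=\Omega(d/\Delta)$. Draw $N$ uniform elements using public coins. The last $2kg$ will be overwritten.

Among the other elements, consider the gap that has exactly $r-kg$ of them below it. Its length is at least $N^{-2}$ with probability $1-O(1/N)$. Choose $4kg\le N$ equally spaced points inside it, and divide the middle $2kg$ points into $2k$ runs of $g$ points.

Alice streams the unedited stream elements. Then, for each of her bits $z_t$, she streams run number $2t-1+z_t$. She sends the state to Bob. To learn $z_t$, Bob streams $kg$ more elements. He takes $(k-t)g+g/2$ of them from the lowest $kg$ points and the rest from the highest $kg$ points.

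Exactly $r-g/2$ elements now lie below Alice's $t$th run. Since $g/2>2\Delta$, a successful answer lies within that run and reveals $z_t$. □

### 3.2 The Cost of Sampling Noise

We now take $d=0$ and show that $S=\Omega(\mu_0)$. Fix $\beta=1/30$. We choose a small constant $c>0$, and then assume that $\mu_0$ is large in terms of $c$. The constants hidden by $O(\cdot)$ in this subsection do not depend on $c$.

Let $K$ be the largest multiple of $8$ that is at most $cmN/(\nu\Delta^2)$. Put
$$s=N/K,\qquad\gamma=\beta^2\sqrt{K/\nu}.$$
Since $\Lambda\le N$, the number $K$ is large. Since $N\le2\nu\Delta$, we have $K\le2cm/\Delta\le2c\nu$. It follows that
$$s\ge\frac{\Delta}{2c},\qquad\frac mK\ge\frac1{2c},\qquad\gamma\le\frac12,\qquad\frac s\Lambda\le\frac2{c\mu_0}.\tag{2}$$

**The distribution.** We choose $P$ at random. Take $p$ uniform in $[1/4,3/4]$. Spread mass $p/4$ uniformly over $[0,1/8)$ and mass $(1-p)/4$ uniformly over $[7/8,1]$. Elements in these two intervals are *outer*, and all others are *inner*.

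Divide $[1/8,7/8)$ into *blocks* of length $1/K$. For each block $j$, independently take $\theta_j$ uniform in $[-\gamma,\gamma]$. The density is $1+\theta_j$ on the left half of the block and $1-\theta_j$ on its right half. The *offset* of an inner element is its position within its block, scaled to $[0,1)$. Its distribution function is
$$F_\theta(u)=u+\theta\min\{u,1-u\}.$$
The *class* of an element is its block, or the label "outer". The classes are independent of $p$ and of the $\theta_j$.

**The cut.** We examine the state $\Pi$ of the algorithm at one point of the stream. There are three cases.

1. *Ad hoc query.* Elements arrive in the order drawn, and the cut is at the end. Let $Y=r$, chosen uniformly from the integers in $[N/4,3N/4]$.
2. *Standing query, $n\ge m$.* Elements arrive in the order drawn, and the cut is after $\lceil m/2\rceil$ of them.
3. *Standing query, $n<m$.* The adversary moves the outer stream elements to the end, and the cut is just before them.

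In cases 2 and 3, let $Y$ be the values of the outer elements after the cut.

An inner stream element before the cut is *hidden*. Every other inner element, including the historical ones, is *known*. Thus the hidden elements are the inner elements among the first $m'$ stream draws, where $m'=\lceil m/2\rceil$ in case 2 and $m'=m$ otherwise. In all cases $m'\ge m/2$ and $N-m'\le2n$.

Let $V_j$ list the offsets of the hidden elements of block $j$. Let $Z$ consist of all classes, all known offsets, and all outer values not in $Y$. By averaging, we may fix the algorithm's coins. The construction has three properties.

- Given $Z$, the variables $V_j$ and $Y$ are mutually independent.
- The state $\Pi$ is a function of $Z$ and the $V_j$.
- The answer $x$ is a function of $(Z,Y,\Pi)$.

Let $J$ be the class of the element of rank $r$. It is a function of $(Z,Y)$. Call block $j$ *regular* if it has at most $5s$ elements, of which
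$$a_j\ge\beta^2m/(4K)\ \text{ are hidden}\qquad\text{and}\qquad k_j\le10\nu/(\beta K)\ \text{ are known}.$$
Regularity is determined by $Z$. Let $\mathcal E$ be the event that the algorithm succeeds, $J$ is a regular block, and $x$ lies in block $J$ at an offset in $[\beta/2,1-\beta/2]$.

**LEMMA 5.** $\Pr[\text{success}]\le\Pr[\mathcal E]+8\beta$.

PROOF. Fix $r$. Generate the draws from independent uniform variables through the inverse distribution function. Let $\omega_1<\dots<\omega_N$ be these variables in sorted order, and put $t=\lfloor\beta^2s\rfloor$. On this scale the block boundaries are the points $p/4+i/K$, and the blocks cover $[3/16,13/16]$. Consider the following events.

(a) $\omega_r\in(3/16,13/16)$. By Chebyshev's inequality, this fails with probability $O(1/N)$.

(b) The fractional part of $K(\omega_r-p/4)$ lies in $[2\beta,1-2\beta]$. This fractional part is uniform, because $Kp/4$ is independent of $\omega_r$ and uniform on an interval of integer length. The failure probability is $4\beta$.

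(c) $\omega_{r+t}-\omega_{r-t}\le\beta/K$. The mean is at most $2\beta^2/K$, so this fails with probability at most $2\beta$.

(d) Both $\omega_{r+2\lceil s\rceil}-\omega_r$ and $\omega_r-\omega_{r-2\lceil s\rceil}$ exceed $1/K$. Each has mean at least $1.5/K$ and variance $O(s/N^2)$, so this fails with probability $O(1/s)$.

(e) At least $tm'/N$ of the ranks $r-t,\dots,r+t$ belong to the first $m'$ stream draws. This count is hypergeometric with mean at least $2tm'/N$ and variance at most its mean. The failure probability is $O(K/m)$.

(f) At most $10\nu/(\beta K)$ of the ranks within $2\lceil s\rceil$ of $r$ belong to the other $N-m'$ draws. The mean is at most $5s\cdot2n/N\le10\nu/K$, so this fails with probability at most $\beta$.

By (2), the total failure probability is at most $8\beta$ when $c$ is small. If all six events hold, then $J$ is a regular block.

Also $t>2\Delta$ by (2). So a successful $x$ lies between the elements of ranks $r-t$ and $r+t$. By (b) and (c), it lies in block $J$ at an offset $u$ with $F_{\theta_J}(u)\in[\beta,1-\beta]$. The density is at most $3/2$, so $u\in[\beta/2,1-\beta/2]$. □

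The next lemma says that, at the cut, the algorithm cannot tell which block will matter.

**LEMMA 6.** *There is an event $\mathcal G$, determined by $Z$ and of probability at least $1-2\beta$, on which $\Pr[J=j\mid Z]=O(s/\Lambda)$ for every regular block $j$.*

PROOF. Let $B$ be the number of elements after the cut that lie in $[0,1/8)$. Given $Z$, the event $J=j$ confines $r-B$ to a set of at most $5s$ integers. It therefore suffices to show that each value of $r-B$ has conditional probability $O(1/\Lambda)$. In case 1 this is immediate.

In cases 2 and 3, let $k$ be the number of outer elements after the cut. It is determined by $Z$, and $k\ge m/16$ with probability at least $1-\beta$. Given $Z$ and $p$, the law of $B$ is $\mathrm{Bin}(k,p)$. Its point probabilities are then $O(1/\sqrt m)$. This settles case 2, where $\Lambda\le\sqrt{2m}$.

In case 3, $Z$ carries information on $p$ only through the sides taken by the $n'\le n$ outer historical elements. By Bayes' rule, the expected maximum of the posterior density of $p$, given $n'$, is
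$$2\sum_{i=0}^{n'}\ \max_{1/4\le p\le3/4}\Pr[\mathrm{Bin}(n',p)=i]=O(\sqrt n).$$
So this maximum is $O(\sqrt n)$ with probability at least $1-\beta$. Now use the identity
$$\int_0^1\Pr[\mathrm{Bin}(k,\pi)=i]\,d\pi=\frac1{k+1}\qquad(0\le i\le k).\tag{3}$$
It shows that the conditional point probabilities of $B$ are $O(\sqrt n/m)=O(1/\Lambda)$. □

**LEMMA 7.** $\Pr[\mathcal E]\le3\beta+O(\sqrt c)+O\big(\sqrt{S/(c\mu_0)}\big)$.

PROOF. The event $\mathcal E$ is determined by $(Z,Y,\Pi,V_J)$. We change the law of $V_J$ in two steps, leaving $(Z,Y,\Pi)$, and hence $x$, unchanged.

*Step 1: the summary says little about block $J$.* Let $I_j(z)$ be the mutual information between $V_j$ and $\Pi$ given $Z=z$, in nats. The $V_j$ are conditionally independent, so $\sum_jI_j(z)\le S$. By Lemma 6 and (2),
$$\mathbb E\big[I_J(Z)\,\mathbf 1\{\mathcal G,\ J\text{ regular}\}\big]=O(Ss/\Lambda)=O\big(S/(c\mu_0)\big).$$
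Replace $V_J$ by a fresh sample from the law of that block's hidden offsets given $Z$. Recall that, given $Z$, the variable $Y$ is independent of $\Pi$ and all the $V_j$ jointly. By the inequalities of Pinsker and Jensen, the replacement changes $\Pr[\mathcal E]$ by at most $2\beta+O(\sqrt{S/(c\mu_0)})$.

*Step 2: the known elements say little about block $J$.* The fresh sample can be generated by drawing $\theta$ from the posterior of $\theta_J$, and then drawing $a_J$ offsets from $F_\theta$. We draw $\theta$ from the prior instead.

To bound the effect, condition on the classes, the outer values and $r$. These fix $J$ and $k_J$ and are independent of the $\theta_j$. The Kullback–Leibler divergence of $F_\theta$ from the uniform law is at most $\theta^2$. So the $k_J$ known offsets carry at most $k_J\gamma^2$ nats about $\theta_J$. For regular $J$, the expected total variation distance between the posterior and the prior is therefore at most
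$$\sqrt{k_J\gamma^2/2}\le\sqrt{5\beta^3}\le\beta .$$

*Step 3: the rank of the answer is now unpredictable.* Fix $(Z,Y,\Pi)$ such that $J$ is regular and $x$ lies in block $J$ at an offset $u\in[\beta/2,1-\beta/2]$. Then $\mathrm{rank}(x)$ is a fixed number plus a $\mathrm{Bin}(a_J,F_\theta(u))$ variable, with $\theta$ uniform in $[-\gamma,\gamma]$.

We bound its point probabilities in two ways. First, $F_\theta(u)$ is uniform on an interval of length at least $\beta\gamma$, so (3) gives the bound $1/(\beta\gamma a_J)$. Second, $F_\theta(u)\in[\beta/4,1-\beta/4]$, which gives the bound $O(1/\sqrt{a_J})$.

Success requires one of $4\Delta+1$ values. Its probability is thus
$$O\left(\Delta\min\left\{\frac{\sqrt{K\nu}}m,\sqrt{\frac Km}\right\}\right)=O\left(\sqrt{\frac{cN}{\max\{m,\nu\}}}\right)=O(\sqrt c),$$
because $\max\{m,\nu\}\ge N/2$. Adding the three steps proves the lemma. □

**THEOREM 2.** *Let $U\ge N^4$, and suppose that $\mu$ exceeds a sufficiently large absolute constant. Every correct algorithm for ad hoc queries uses $\Omega(\mu)$ bits. The same holds for a standing query of any rank $N/4\le r\le3N/4$.*

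PROOF. If $d/\Delta\ge\mu/2$, apply Lemma 4. Otherwise $\mu_0\ge\mu/2$, and Lemmas 5 and 7 give
$$0.6\le11\beta+O(\sqrt c)+O\big(\sqrt{S/(c\mu_0)}\big).$$
Here $11\beta<0.4$. Choosing $c$ so that the second term is at most $0.1$ yields $S=\Omega(\mu_0)$. □

The adversary does nothing in cases 1 and 2. So for ad hoc queries, and for standing queries with $n\ge m$, the bound $\Omega(\mu_0)$ already holds for independent draws in their original order.

## 4 Comparison-Based Summaries

In this section the elements are real, $P$ is continuous, and queries are ad hoc. A summary is *comparison-based of size $M$* if it meets three conditions.

- During the stream, it learns about stream elements only by comparing them with other data elements.
- At most $M$ distinct historical elements take part in these comparisons.
- At most $M$ stream elements are retained at the end.

Other storage is unlimited. The query procedure sees that storage, the values of the retained elements, and all of $\mathcal H$. The stream summary of [15] is of this type.

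We use one fact about a uniformly random $k$-subset of $\{1,\dots,N\}$. The distance from a fixed position to the $i$th member above it, or to $N+1$ if there is none, has mean at most
$$i(N+1)/(k+1)\le iN/k.\tag{4}$$
For $i>k$ this is trivial. Otherwise, exchangeability shows that the distance is stochastically dominated by the $i$th smallest member. The same bound holds in the downward direction.

**LEMMA 8.** *If $n\ge m$ and $d\le\Delta/10$, there is a correct comparison-based summary whose size and number of words are both $O(1+m/\Delta^2)$.*

PROOF. If $\Delta$ is below a large constant, store the whole stream. Otherwise let $h=\lceil c\Delta^2n/m\rceil$ for a small constant $c$. Take as *markers* $\mathcal H[1]$, $\mathcal H[n]$ and every $h$th historical element. Count $R$ exactly at each marker.

For a historical element $x$ between consecutive markers $a$ and $b$, define $t$ by $H(x)=(1-t)H(a)+tH(b)$, and put
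$$\mathrm{est}(x)=H(x)+(1-t)R(a)+tR(b).$$
This function is increasing. Return the smallest historical element with $\mathrm{est}(x)\ge r$, or $\mathcal H[n]$ if there is none.

Identify the unedited elements with their ranks $1,\dots,N$, so that $\mathcal H$ is a uniformly random $n$-subset. Let $R_0$ be the counting function of the unedited stream, and let $D(x)=R_0(x)-(m/n)H(x)$. Then
$$|\mathrm{est}(x)-x|\le|(1-t)D(a)+tD(b)-D(x)|+d.\tag{5}$$

The increments of $D$ are exchangeable, sum to zero, and each has variance $m/n$. Also $D(x)/(N-x)$ is a martingale. For $k\le N/2$, Doob's inequality gives $\mathbb E\max_{x\le k}D(x)^2\le16km/n$. Hence the oscillation of $D$ on any fixed interval of $k$ ranks has mean $O(\sqrt{km/n})$. Here a long interval is first split into at most three parts.

Consider the historical elements within $0.6\Delta$ of $r$. By (4), with probability at least $0.98$, their enclosing markers all lie within $k=\Delta+200h$ of $r$. We have $km/n\le\Delta+200(c\Delta^2+1)$. So for small $c$ and large $\Delta$, the oscillation of $D$ on this range is at most $\Delta/10$ with probability at least $0.99$. By (5), these elements then have estimation error at most $\Delta/5$.

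Since $n\ge N/2$ and $\Delta$ is large, with probability at least $0.99$ each of the intervals $[r-0.6\Delta,r-0.4\Delta]$ and $[r+0.4\Delta,r+0.6\Delta]$ that lies inside $[1,N]$ contains a historical element. An element of the first has estimate below $r$, and an element of the second has estimate above $r$. So the answer has unedited rank within $0.6\Delta$ of $r$. On a side where the interval leaves $[1,N]$, this bound is automatic. The edits change its rank by at most $\Delta/10$. □

**LEMMA 9.** *If $d\ge4\Delta$ and $m/\Delta$ exceeds an absolute constant, then for any $n$, every correct comparison-based summary has size $\Omega(m/\Delta)$.*

PROOF. Let $P$ be uniform, let $r$ be a uniformly random integer in $[N/4,3N/4]$, and put $g=2\Delta+2\le d$. We compare two inputs.

The first is the unedited input. Let $u$ and $u'$ be its elements of ranks $r-\Delta-1$ and $r-\Delta$. To form the second input, take the $g$ smallest stream elements above $u$, if they exist. Move their values into $(u,u')$, keeping their relative order and their arrival positions.

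Every $\Delta$-accurate answer for the second input lies in $(u,u')$. No value in that interval is $\Delta$-accurate for the first, since there its rank is $r-\Delta-1$.

Let $k=10gN/m$, which is less than $N/4$. By (4), with probability at least $0.9$ the $g$ elements exist and come from the $k$ ranks following $u$.

In the run on the first input, mark the historical elements compared with stream elements, and the stream elements retained at the end. There are at most $2M$ marked elements, and they do not depend on $r$. As $r$ has at least $N/3$ possible values, the $k$ ranks following $u$ include a marked element with probability at most $6Mk/N=60Mg/m$.

Suppose that $M\le m/(600g)$. Then, with probability at least $0.8$, the moved elements come from these $k$ ranks and none of these ranks is marked. In that event every comparison has the same outcome on both inputs, and the retained values agree. The two answers are therefore equal, and at least one is inaccurate. So the two probabilities of an accurate answer sum to at most $1.2$, whereas correctness requires $4/3$. □

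Lemmas 8 and 9 give the following threshold.

**THEOREM 3.** *Consider ad hoc queries with continuous $P$, $n\ge m$, and $m/\Delta$ above an absolute constant. Comparison-based summaries of size $O(1+m/\Delta^2)$ suffice when $d\le\Delta/10$. Size $\Omega(m/\Delta)$ is necessary when $d\ge4\Delta$.*

## 5 Conclusion

An archive drawn from the same source as the stream can shrink the stream summary by a polynomial factor. In the drift model, Theorems 1 and 2 determine the saving up to polylogarithmic factors. For ad hoc queries, Theorem 3 shows that a drift of only $4\Delta$ elements removes this saving for comparison-based summaries, unless they consult $\Omega(m/\Delta)$ archived elements during the stream.

We have not optimized the factor $\log^4U$. Theorem 1 is therefore mainly an asymptotic statement, whereas the summary of Lemma 8 has no such factor. Closing the logarithmic gap is one direction for further work. Another is to treat changes that move many elements in a structured way, such as a shift of location, which our measure of drift charges in full.
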